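# Dimension-Free Mixing of Linear Poisson Network Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-sample theory for count network autoregression has been built on the assumption of strong mixing uniformly in the number of nodes. We study this assumption for the linear Poisson model whose components are independent given the past. We bound the maximal correlation between past and future by the survival probabilities of the cascade of a single count, with no factor depending on the dimension or the intercept. For the stable first order model with network effect $\beta_1$ and momentum effect $\beta_2$, this gives geometric mixing when $\beta_2+\beta_1r_1<1$, where $r_1$ is the growth rate of the column sums of powers of the network matrices. For bounded out-degrees and $\beta_1,\beta_2>0$, this is the exact threshold for $\rho$-mixing uniformly over networks and intercepts, apart from the case of equality. In the same setting, unbounded in-degrees destroy uniform strong mixing at every fixed intercept. On directed regular trees with $\beta_2=0$ and a small fixed intercept, uniform strong mixing fails as soon as the threshold is exceeded, including parameter values at which the Gaussian model mixes.

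**Keywords**: branching process, increasing dimension, maximal correlation, multivariate count time series, strong mixing.

**AMS 2020 subject classification:** 62M10, 60J80

## 1 Introduction

A network count time series records, at each time, one count for every node of a graph. Inference from a single trajectory relies on distant observations being nearly independent. When the number of nodes $N$ is fixed, this usually follows from stability. When $N$ grows, a later cross-section contains more and more measurements of the past, and the network as a whole may remember what each node has forgotten. We ask when it forgets at a rate that does not depend on $N$.

### 1.1 Related work

Absolute regularity of Poisson autoregressions was proved by Neumann (2011), and by Debaly, Neumann and Truquet (2023) in the multivariate case. The latter authors also cover the copula construction of Fokianos et al. (2020). Boly, Cheysson and Nguyen (2023) use the cluster representation to prove strong mixing of multivariate Hawkes processes. These results concern a fixed dimension.

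Absolute regularity cannot be expected to hold uniformly in $N$. Even for independent copies of one serially dependent series, the joint law of past and future becomes singular with respect to the product of their laws. Han and Wu (2019) discuss the difficulty of verifying mixing conditions for arrays of growing dimension. Leblanc (2025) obtains dimension-free exponential moment bounds for Hawkes processes, but these do not control arbitrary functions of the whole network.

For Gaussian processes, maximal correlation is attained by linear functions (Kolmogorov and Rozanov, 1960), so dimension-free mixing is a matter of linear algebra. That reduction is not available for counts.

### 1.2 Network time series

Zhu et al. (2017) introduced network autoregression for continuous responses with independent errors. Armillotta and Fokianos (2024) developed the Poisson network autoregression (PNAR) and its quasi-likelihood theory for increasing $N$. The innovations of a count model are dependent over time. Their Assumption B1 therefore requires the innovations to be strongly mixing uniformly in $N$. They illustrate B1 with independent innovations, but do not derive it from the model. We know of no earlier verification of B1 for a count model with a network effect, and of no counterexample.

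### 1.3 Our contribution

We consider the linear model with components that are independent given the past. For any nonnegative coefficient matrix $\mathbf G$ of spectral radius below one, we prove
$$
\rho(J)^2\le 1-\exp\Big(-\sum_{k\ge J}\|\mathbf G^k\|_1\Big).
$$
Here $\rho(J)$ is the largest correlation between a function of the past of the whole network and a function of its future from $J$ periods later. The norm is the maximal column sum. A version of the inequality holds for any number of lags.

We then apply it to the stable PNAR(1) model, $\mathbf G=\beta_1\mathbf W+\beta_2\mathbf I$, on a family of networks. Let $r_1$ be the exponential growth rate of $\sup_{\mathbf W}\|\mathbf W^k\|_1$.

1. If $\beta_2+\beta_1r_1<1$, mixing is geometric, uniformly over networks and intercepts, and B1 holds. On undirected networks with a bounded ratio of degrees, this covers the entire stability region.
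2. If $\beta_2+\beta_1r_1>1$ and in-degrees are bounded, the supremum of $\rho(J)$ over networks and intercepts equals one at every lag.
3. If out-degrees are bounded, in-degrees are unbounded and $\beta_1,\beta_2>0$, the uniform strong mixing coefficient takes its largest possible value, $1/4$, at every lag and every intercept.
4. On directed $d$-ary trees with $\beta_2=0$ and $d\beta_1>1$, uniform strong mixing fails at every sufficiently small intercept. The Gaussian model mixes whenever $d\beta_1^2<1$.

Thus uniform mixing of counts is determined neither by stability nor by the autocorrelations. Below the threshold, we obtain concentration inequalities and confidence intervals for time averages of general statistics of the network, with no relation between $N$ and the sample size $T$.

### 1.4 Outline

Section 2 gives the mixing inequality. Section 3 treats the threshold and the ways in which mixing fails. Section 4 contains examples and statistical consequences. Proofs are in the Appendix.

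**Notation:** We write $|\mathbf x|_a$ for the $l^a$-norm and $\|\mathbf A\|_a$ for the induced matrix norm. The vectors $\mathbf e_i$ form the standard basis, and $\mathbf 1$ is the vector of ones. For random elements $X,X'$, let
$$
\alpha(X,X')=\sup_{A\in\sigma(X),\,B\in\sigma(X')}|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|,\qquad
\rho(X,X')=\sup_{f,g}\mathrm{Corr}\{f(X),g(X')\},
$$
with $\rho=0$ if either element is constant. Recall that $\alpha\le\rho/4$ (Bradley, 2007). We put $\mathcal F_t=\sigma(\mathbf Y_s:s\le t)$. The constant $C$ may change from line to line.

## 2 Mixing results for count network time series

A network on $N$ nodes has adjacency matrix $(a_{ij})$, where $a_{ij}=1$ means that $i$ follows $j$, and $a_{ii}=0$. We assume that every out-degree $n_i=\sum_ja_{ij}$ is positive, and put $\mathbf W=(a_{ij}/n_i)$. The in-degree of a node is its number of followers. Except in Remark 1, we assume throughout that
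$$
\text{given }\mathcal F_{t-1},\text{ the counts }Y_{1,t},\dots,Y_{N,t}\text{ are independent and }Y_{i,t}\sim\mathrm{Poisson}(\lambda_{i,t}).\tag{1}
$$
For $J\ge1$, define
$$
\rho(J)=\sup_t\rho\{(\mathbf Y_s)_{s\le t},(\mathbf Y_s)_{s\ge t+J}\},
$$
and define $\alpha(J)$ in the same way.

### 2.1 Linear PNAR(1) model

The first order model is the stationary process with
$$
\boldsymbol\lambda_t=\beta_0\mathbf 1+\mathbf G\mathbf Y_{t-1},\qquad \mathbf G=\beta_1\mathbf W+\beta_2\mathbf I,\tag{2}
$$
where $\beta_0,\beta_1>0$, $\beta_2\ge0$ and $\beta:=\beta_1+\beta_2<1$. Put $\mu=\beta_0/(1-\beta)$ and $\boldsymbol\xi_t=\mathbf Y_t-\boldsymbol\lambda_t$. The innovations $\boldsymbol\xi_t$ are martingale differences with covariance matrix $\mu\mathbf I$, and
$$
\mathbf Y_t=\mu\mathbf 1+\sum_{k\ge0}\mathbf G^k\boldsymbol\xi_{t-k}.\tag{3}
$$

Let $\alpha^\xi(J)$ be the strong mixing coefficient of $(\boldsymbol\xi_t)$. Assumption B1 says that $\alpha^\xi(J)\to0$ uniformly over the networks considered. The next result allows us to work with the counts instead.

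**Proposition 1.** *Under (1)–(2), $\alpha^\xi(J)\le\alpha(J-1)$ for $J\ge2$. Moreover, $\alpha(J)\le\alpha^\xi(J)$ provided that*
$$
\mathbf G\text{ is nonsingular}\quad\text{or}\quad 1\notin\beta_1\mathbb Q+\beta_2\mathbb Q.\tag{4}
$$

Condition (4) holds on all networks for almost every $(\beta_1,\beta_2)$, and whenever $\beta_2>\beta_1$.

We use the discrete-time form of the cluster representation of Hawkes and Oakes (1974). Each site $(i,t)$ receives a Poisson number of immigrants, with mean equal to the intercept. Each individual at $(j,t)$ has a $\mathrm{Poisson}(G_{ij})$ number of children at $(i,t+1)$. All these numbers are independent, and $Y_{i,t}$ is the number of individuals at $(i,t)$.

The *cascade* of an individual consists of that individual and all its descendants. Let
$$
q_k=\max_j\mathrm P\{\text{the cascade of an individual at }(j,0)\text{ has a member at some time}\ge k\}.\tag{5}
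$$

**Theorem 1.** *Consider the stationary process satisfying (1) with $\boldsymbol\lambda_t=\boldsymbol\omega+\mathbf G\mathbf Y_{t-1}$. Here $\boldsymbol\omega$ is any nonnegative vector and $\mathbf G$ is any nonnegative matrix of spectral radius less than one. Then, for every $J\ge1$,*
$$
\rho(J)^2\le1-\prod_{k\ge J}(1-q_k)\le1-\exp\Big(-\sum_{k\ge J}\|\mathbf G^k\|_1\Big).\tag{6}
$$

Since the process is Markov, $\rho(1)$ is the norm of its transition operator on centered square integrable functions. Thus (6) also gives an explicit spectral gap for a chain that is in general not reversible.

A coupling argument adds up the survival probabilities of all cascades present at a given time, which costs a factor $N$. Our proof instead follows a single cascade backwards through its generations. Independent branches then enter through a maximum, and a loss is incurred only along one line of descent.

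**Remark 1.** Theorem 1 accommodates contemporaneous dependence of common shock type; compare Debaly, Neumann and Truquet (2023, Remark 3). Let $\mathbf Y_t=\mathbf H\mathbf X_t$, where $\mathbf H$ is a zero-one matrix with between $1$ and $b$ ones in each column. Given the past, let $\mathbf X_t$ have independent Poisson components with mean $\boldsymbol\omega+\mathbf B\mathbf Y_{t-1}$, where $\boldsymbol\omega$ and $\mathbf B$ are nonnegative, $\mathbf H\boldsymbol\omega=\beta_0\mathbf 1$ and $\mathbf H\mathbf B=\mathbf G$. Then $\mathbf Y_t$ has conditionally Poisson margins with means (2). Entrywise,
$$
\mathbf 1^T(\mathbf B\mathbf H)^k\le\mathbf 1^T\mathbf H(\mathbf B\mathbf H)^k=\mathbf 1^T\mathbf G^k\mathbf H .
$$
Applying Theorem 1 to $\mathbf X_t$ gives the last bound in (6) for $\mathbf Y_t$, with the sum multiplied by $b$.

### 2.2 Linear models of general order

Now let
$$
\boldsymbol\lambda_t=\boldsymbol\omega_t+\sum_{h\ge1}\mathbf G_h\mathbf Y_{t-h}.\tag{7}
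$$
The $\boldsymbol\omega_t$ are nonrandom, nonnegative and bounded in $t$, so they may contain seasonal terms or covariates. The $\mathbf G_h$ are nonnegative, and $\sum_h\mathbf G_h$ is finite with spectral radius less than one.

We take the solution given by the cluster representation, in which an individual at $(j,t)$ has a $\mathrm{Poisson}\{(\mathbf G_h)_{ij}\}$ number of children at $(i,t+h)$. Define $q_k$ by (5), and define the impulse responses by $\boldsymbol\Psi_0=\mathbf I$ and $\boldsymbol\Psi_l=\sum_{h=1}^l\mathbf G_h\boldsymbol\Psi_{l-h}$.

**Theorem 2.** *Under (1) and (7), for every $J\ge1$,*
$$
\rho(J)^2\le1-\prod_{k\ge J}(1-q_k)\le1-\exp\Big(-\sum_{l\ge J}(l-J+1)\|\boldsymbol\Psi_l\|_1\Big).
$$

## 3 The mixing threshold for increasing network size

Let $\mathcal W$ be a family of networks, for example a sequence indexed by $N$. For $a=1,2$, define
$$
r_a=\lim_{k\to\infty}\ \sup_{\mathbf W\in\mathcal W}\|\mathbf W^k\|_a^{1/k}
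$$
if $\sup_{\mathcal W}\|\mathbf W\|_a<\infty$, and $r_a=\infty$ otherwise. The limit exists by submultiplicativity. Since the rows of $\mathbf W$ sum to one, $1\le r_2\le\sqrt{r_1}$. For a single network both rates equal one.

For model (2), write $\bar\rho(J)$ and $\bar\alpha(J)$ for the suprema of $\rho(J)$ and $\alpha(J)$ over $\mathcal W$, at fixed parameter values.

### 3.1 Mixing uniformly in the intercept

**Theorem 3.** *Consider (1)–(2).*

1. *If $\beta_2+\beta_1r_1<\kappa<1$, then $\sup_{\beta_0>0}\bar\rho(1)<1$ and $\sup_{\beta_0>0}\bar\rho(J)\le C\kappa^{J/2}$ for all $J$. In particular, B1 holds.*
2. *If $\beta_2+\beta_1r_1>1$ and the in-degrees are bounded over $\mathcal W$, then $\sup_{\beta_0>0}\bar\rho(J)=1$ for every $J$. If $\mathcal W$ is also closed under finite disjoint unions, then $\sup_{\beta_0>0}\bar\alpha(J)=1/4$ for every $J$.*

Uniformity in $\beta_0$ matters when a region is divided into finer cells, so that the counts become small as $N$ grows.

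**Remark 2.** Geometric mixing, uniformly over networks and intercepts, also holds for PNAR($p$), where $\mathbf G_h=\beta_{1h}\mathbf W+\beta_{2h}\mathbf I$, provided that $\sum_{h\le p}(\beta_{2h}+\beta_{1h}r_1)<1$. To see this, choose $s>r_1$ that preserves the inequality. Each $\boldsymbol\Psi_l$ is a polynomial $\psi_l(\mathbf W)$ with nonnegative coefficients, so $\|\boldsymbol\Psi_l\|_1\le C\psi_l(s)$. The numbers $\psi_l(s)$ are the impulse responses of a stable scalar autoregression, and Theorem 2 applies.

If a feedback term $(\gamma_1\mathbf W+\gamma_2\mathbf I)\boldsymbol\lambda_{t-1}$ with $\gamma_1,\gamma_2\ge0$ is added to (2), the same argument gives uniform geometric mixing of the counts when $\beta_2+\gamma_2+(\beta_1+\gamma_1)r_1<1$.

### 3.2 Effect of hubs

**Theorem 4.** *Consider (1)–(2) with $\beta_2>0$. Suppose that the out-degrees are bounded over $\mathcal W$ and the in-degrees are not. Then $\bar\alpha(J)=1/4$ for every $J\ge1$ and every $\beta_0>0$.*

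The largest in-degree may grow arbitrarily slowly. An average over many followers of a hub acts as a noiseless linear filter of integer-valued series, and its fine digits retain the past. The mechanism resembles that of the non-mixing autoregression of Andrews (1984).

The condition $\beta_2>0$ cannot be dropped. Suppose that $\beta_2=0$, that two nodes follow each other, and that every other node follows only the first of them. Then $q_k\le\beta_1^{k-1}$, and Theorem 1 gives uniform mixing.

When out-degrees are bounded, $r_1=\infty$ exactly when in-degrees are unbounded. Theorems 3 and 4 therefore give the following characterization.

**Corollary 1.** *Consider (1)–(2) with $\beta_2>0$ on a family with bounded out-degrees, and suppose that $\beta_2+\beta_1r_1\ne1$. Then*
$$
\lim_{J\to\infty}\ \sup_{\beta_0>0}\bar\rho(J)=0\quad\Longleftrightarrow\quad\beta_2+\beta_1r_1<1.
$$

### 3.3 Fixed intercept and comparison with the Gaussian model

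Consider the Gaussian network autoregression with the same $\mathbf G$ and with IID errors. By (3), it has the same autocorrelations as the count model. Put
$$
\tau_J(\mathbf h)=\sum_{k\ge J}|(\mathbf G^T)^k\mathbf h|_2^2 .\tag{8}
$$
By Kolmogorov and Rozanov (1960), the squared maximal correlation of the Gaussian model at lag $J$ is $\sup_{\mathbf h\ne\mathbf 0}\tau_J(\mathbf h)/\tau_0(\mathbf h)$. This is at most $\sum_{k\ge J}\|\mathbf G^k\|_2^2$. Hence the Gaussian model mixes uniformly when $\beta_2+\beta_1r_2<1$. When $r_2$ is finite, this condition is necessary for counts.

**Proposition 2.** *Consider (1)–(2). If $r_2<\infty$ and $\beta_2+\beta_1r_2\ge1$, then $\inf_J\bar\alpha(J)>0$ for every $\beta_0>0$.*

The condition is not sufficient. For $d\ge2$, let $\mathcal T_d$ be the family of complete $d$-ary trees of all depths. Every node other than the root follows its parent, and the root follows one leaf. For this family $r_1=d$ and $r_2=\sqrt d$.

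**Theorem 5.** *Consider (1)–(2) on $\mathcal T_d$ with $\beta_2=0$. If $d\beta_1<1$, then $\bar\alpha(J)\to0$ for every $\beta_0>0$. If $d\beta_1>1$, there is $\beta_0^*>0$ such that $\inf_J\bar\alpha(J)>0$ for every $\beta_0\in(0,\beta_0^*)$.*

So for $1/d<\beta_1<1/\sqrt d$ and small $\beta_0$, linear statistics forget the past at a uniform geometric rate, while the count process does not. The Gaussian condition $d\beta_1^2<1$ corresponds to the bound of Kesten and Stigum (1966). Mossel (2001) showed that very asymmetric binary channels on trees permit reconstruction below that bound, and our proof adapts his idea to Poisson counts.

By Proposition 1, B1 fails in each of the non-mixing cases of Theorem 4, Proposition 2 and Theorem 5, provided that (4) holds.

### 3.4 Further discussion

**Other models:** The proof of Theorem 1 uses the branching structure. It does not cover the log-linear model or a general copula on the waiting times.

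**Remaining cases:** We do not settle the equality case of Theorem 3. At a prescribed intercept, we also have no general criterion in the range $\beta_2+\beta_1r_2<1<\beta_2+\beta_1r_1$.

**Quasi-likelihood inference:** We study B1 only, and not the other assumptions of Armillotta and Fokianos (2024). Its failure does not imply that their estimator fails to be asymptotically normal. It shows that on such networks the proof cannot rest on B1.

## 4 Applications

### 4.1 Examples of networks

**Example 1** (Undirected networks). Suppose that each node has as many followers as it follows, which is the case for undirected networks. Then $\sum_in_i(\mathbf W^k)_{ij}=n_j$. Hence $\|\mathbf W^k\|_1\le\gamma:=\max_in_i/\min_in_i$, and $\|\mathbf G^k\|_1\le\gamma\beta^k$. It follows that
$$
\beta^{2J}\le\rho(J)^2\le1-\exp\Big(-\frac{\gamma\beta^J}{1-\beta}\Big).
$$
The lower bound comes from the autocorrelation of $\sum_in_iY_{i,t}$. If $\gamma$ is bounded, B1 holds throughout the stability region. This covers geographical networks with a bounded number of neighbors.

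**Example 2** (Stochastic block model). Armillotta and Fokianos (2024) describe a design with five equally likely blocks and edge probabilities $N^{-0.3}$ within blocks and $N^{-1}$ between them. By the Chernoff bound and the Borel–Cantelli lemma, almost surely all in-degrees and out-degrees are $\{1+o(1)\}N^{0.7}/5$, uniformly over nodes. Thus $\|\mathbf W\|_1\to1$. Each of the finitely many initial networks satisfies $\|\mathbf W^k\|_1\le N$, so $r_1=1$. Under (1), B1 again holds throughout the stability region.

**Example 3** (Sparse directed networks). Let each node follow $D$ others chosen uniformly at random, with $D$ fixed. The largest in-degree is almost surely unbounded along the sequence. By Theorem 4, uniform strong mixing fails whenever $\beta_2>0$, however small the coefficients are. If each node is also required to have exactly $D$ followers, Example 1 applies with $\gamma=1$.

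### 4.2 Inference for general statistics

In the next result, $f$ may depend on all nodes and need not be smooth. Examples are the largest count, a scan statistic, and the indicator of an alarm.

**Corollary 2.** *Consider (1)–(2) with $\beta_2+\beta_1r_1<1$. Put $c=4\exp(\sup_{\mathcal W}\sum_{k\ge1}\|\mathbf G^k\|_1)<\infty$. For a function $f$, let $f_t=f(\mathbf Y_t)$ and $\bar f=T^{-1}\sum_{t=1}^Tf_t$.*

1. *If $0\le f\le1$, then $\mathrm P(|\bar f-\mathrm Ef_0|>x)\le2\exp(-2Tx^2/c)$ for all $x>0$.*
2. *If $\mathrm Ef_0^2<\infty$, then $\sigma_f^2=\lim_TT\,\mathrm{Var}(\bar f)$ lies between $c^{-1}\mathrm{Var}(f_0)$ and $c\,\mathrm{Var}(f_0)$.*
3. *Let $\mathbf W\in\mathcal W$, $\beta_0$ and $f$ depend on $T$ in any way. Suppose that $\mathrm{Var}(f_0)>0$ and that the standardized variables $(f_0-\mathrm Ef_0)/\mathrm{Var}(f_0)^{1/2}$ are bounded in $L^{2+\delta}$ for some $\delta>0$. Then, as $T\to\infty$,*
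$$
\sqrt T(\bar f-\mathrm Ef_0)/\sigma_f\xrightarrow{d}N(0,1).
$$
*For fixed $K\ge2$, the $t$-statistic for $\mathrm Ef_0$ formed from the means of $K$ consecutive blocks of length $\lfloor T/K\rfloor$ converges to Student's law with $K-1$ degrees of freedom.*

The last statement justifies the confidence intervals of Ibragimov and Müller (2010) on networks of any size. Peligrad (2012) gives more general central limit theorems for Markov arrays under a bound on $\rho(1)$. Theorem 3 supplies such a bound.

## A Appendix

### A.1 Proof of Theorems 1 and 2

We use four standard properties of maximal correlation; see Witsenhausen (1975) and Bradley (2007).

- **(M1)** $\rho(X,X')^2$ is the least constant $a\ge0$ such that $\mathrm{Var}[\mathrm E\{g(X')|X\}]\le a\,\mathrm{Var}\,g(X')$ for all square integrable $g(X')$.
- **(M2)** Replacing $X$ or $X'$ by a function of itself does not increase $\rho$.
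- **(M3)** For independent pairs $(X_l,X_l')$, $l\le n$, we have $\rho\{(X_l)_{l\le n},(X_l')_{l\le n}\}=\max_l\rho(X_l,X_l')$.
- **(M4)** An upper bound on $\rho$ is preserved under convergence of the joint laws in total variation. This holds because bounded test functions suffice.

For a pair $(X^-,X^+)$ of random count vectors, let $a(X^-,X^+)\in[0,1]$ be the least constant $a$ such that
$$
\mathrm E\big[\mathrm E\{g(X^+)|X^-\}^2\big]\le a\,\mathrm Eg(X^+)^2\qquad\text{whenever }g(\mathbf 0)=0 .
$$

**Lemma A.1.** *With $\rho=\rho(X^-,X^+)$ and $a=a(X^-,X^+)$,*
$$
\rho^2\le a\le1-(1-\rho^2)\,\mathrm P(X^+=\mathbf 0).
$$

*Proof.* Let $g(\mathbf 0)=0$, and write $g$ for $g(X^+)$. Since $a\le1$,
$$
\mathrm{Var}\,\mathrm E(g|X^-)\le a\,\mathrm Eg^2-(\mathrm Eg)^2\le a\,\mathrm{Var}\,g .
$$
The two variances do not change when a constant is added to $g$. So (M1) gives $\rho^2\le a$.

In the other direction, (M1) gives
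$$
\mathrm E\{\mathrm E(g|X^-)^2\}\le\rho^2\,\mathrm Eg^2+(1-\rho^2)(\mathrm Eg)^2 .
$$
By the Cauchy–Schwarz inequality, $(\mathrm Eg)^2\le\mathrm P(X^+\ne\mathbf 0)\,\mathrm Eg^2$. This proves the upper bound. ∎

**Lemma A.2.** *Let $(S^-,S^+)$ be the sum of an independent Poisson number of independent copies of $(X^-,X^+)$. Then $\rho(S^-,S^+)^2\le a(X^-,X^+)$.*

*Proof.* Write $a=a(X^-,X^+)$, and let $B$ be an independent Bernoulli variable. If $g(\mathbf 0)=0$, then $\mathrm E\{g(BX^+)|B,X^-\}=B\,\mathrm E\{g(X^+)|X^-\}$. By Jensen's inequality,
$$
\mathrm E\big[\mathrm E\{g(BX^+)|BX^-\}^2\big]\le\mathrm P(B=1)\,a\,\mathrm Eg(X^+)^2=a\,\mathrm Eg(BX^+)^2 .
$$
Lemma A.1 gives $\rho(BX^-,BX^+)^2\le a$. By (M2) and (M3), the same bound holds for the sum of $n$ independent copies of $(BX^-,BX^+)$. Take $\mathrm P(B=1)=\theta/n$, where $\theta$ is the Poisson mean. Then let $n\to\infty$ and use (M4). ∎

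For related computations of maximal correlation for sums and Lévy processes, see Chang and Chen (2024).

**Truncation.** The claimed bounds do not involve the intercepts, so we may place the end of the past at time $0$. Fix $m$, and keep only the immigrants born at times in $[-m,J+m]$. Consider the cascade of one individual at a site $x$ in this time range. Let $X_x^-$ be its vector of counts at times in $[-m,0]$, and $X_x^+$ its vector of counts at times in $[J,J+m]$.

**Induction.** Put $p_k=\prod_{l=0}^k(1-q_{J+l})$ and $p_{-1}=1$. We claim that
$$
a(X_x^-,X_x^+)\le1-p_k\qquad\text{for }x=(j,-k),\quad 0\le k\le m.\tag{A-1}
$$
Assume this for all smaller $k$. The founder adds a deterministic vector to $X_x^-$ and nothing to $X_x^+$. The rest of $(X_x^-,X_x^+)$ is a sum of independent terms, one for each later site $y$. The term for $y$ is a Poisson sum of copies of $(X_y^-,X_y^+)$.

If $y$ lies after time $0$, then $X_y^-=\mathbf 0$ and the term has maximal correlation zero. Otherwise, its squared maximal correlation is at most $1-p_{k-1}$, by Lemma A.2 and the induction hypothesis. Hence (M2) and (M3) give
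$$
\rho(X_x^-,X_x^+)^2\le1-p_{k-1}.
$$
Also $\mathrm P(X_x^+=\mathbf 0)\ge1-q_{J+k}$. Lemma A.1 now gives (A-1).

**Conclusion.** The truncated process is a sum of independent Poisson sums of cascades, one for each immigration site. By the same argument, the squared maximal correlation between its restrictions to $[-m,0]$ and $[J,J+m]$ is at most $1-p_m$.

On any fixed finite set of times, the truncated process almost surely equals $\mathbf Y$ for all large $m$. By (M4), the bound $1-\prod_{k\ge J}(1-q_k)$ holds for all finite parts of the past and future. Functions of finitely many coordinates are dense in $L^2$, so it holds for $\rho(J)^2$.

Finally, fix $k\ge1$ and an individual at $(j,0)$. The number of its children whose cascades have a member at a time $\ge k$ is Poisson. Its mean is at most the expected number of descendants at such times. Therefore
$$
-\log(1-q_k)\le\sum_{l\ge k}\|\boldsymbol\Psi_l\|_1 .
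$$
In the first order model, each such cascade has a member at time exactly $k$, so $-\log(1-q_k)\le\|\mathbf G^k\|_1$. Summing over $k\ge J$ proves both theorems. ∎

### A.2 Proof of Proposition 1

By (3), $\mathbf Y$ and $\boldsymbol\xi$ generate the same past, up to null sets. Also $(\boldsymbol\xi_s)_{s\ge J}$ is a function of $(\mathbf Y_s)_{s\ge J-1}$. This proves the first inequality.

For the second, we show that $(\boldsymbol\xi_s)_{s\ge J}$ determines $(\mathbf Y_s)_{s\ge J}$. If $1\notin\beta_1\mathbb Q+\beta_2\mathbb Q$, then $Y_{i,s}$ is the only integer in $\xi_{i,s}+\beta_0+\beta_1\mathbb Q+\beta_2\mathbb Q$.

If $\mathbf G$ is nonsingular, use the identity
$$
\mathbf Y_{s+n}=\sum_{k=0}^{n-1}\mathbf G^k(\beta_0\mathbf 1+\boldsymbol\xi_{s+n-k})+\mathbf G^n\mathbf Y_s .
$$
The last term tends to zero. For all large $n$, rounding the sum to the nearest integer vector therefore gives $\mathbf Y_{s+n}$, and the rounding error gives $\mathbf G^n\mathbf Y_s$. Multiplying by $\mathbf G^{-n}$ and letting $n\to\infty$ recovers $\mathbf Y_s$. ∎

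### A.3 Proof of Theorem 3

Suppose that $r_a<\infty$, and put $R_a=\beta_2+\beta_1r_a$. Then
$$
\lim_k\ \sup_{\mathcal W}\|\mathbf G^k\|_a^{1/k}=R_a,\qquad\text{and}\qquad\sup_{\mathcal W}\|\mathbf G^k\|_a\ge R_a^k\ \text{ for all }k.\tag{A-2}
$$
To see this, expand $\mathbf G^k$ by the binomial formula. The triangle inequality bounds the limit from above by $R_a$. All terms are nonnegative matrices, so $\|\mathbf G^k\|_a$ is at least the norm of each term. Since $\sup_{\mathcal W}\|\mathbf W^l\|_a\ge r_a^l$, we obtain $\sup_{\mathcal W}\|\mathbf G^k\|_a\ge R_a^k/(k+1)$. This identifies the limit, and submultiplicativity gives the second assertion.

#### A.3.1 Proof of (1)

By (A-2), $\sup_{\mathcal W}\|\mathbf G^k\|_1\le C\kappa^k$. Apply Theorem 1 and Proposition 1. ∎

#### A.3.2 Proof of (2)

We use the principle that a spectral gap forces exponential tails (Gromov and Milman, 1983). We construct a statistic whose tail is too heavy.

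Fix $J$. Constants may depend on $J$ but not on the integer $n$, which tends to infinity. Let $\Delta\ge2$ bound the number of nonzero entries in a column of $\mathbf G$, so that $\|\mathbf G\|_1\le\Delta$. By (A-2), there are a network and a node $o$ with
$$
M:=\mathbf 1^T\mathbf G^n\mathbf e_o\ge R_1^n/2 .
$$
Let $\mathbf v_0$ be the indicator vector of the support of $\mathbf G^n\mathbf e_o$, so that $|\mathbf v_0|_1\le\Delta^n$. Put $\mathbf v_k=(\mathbf G^T)^k\mathbf v_0$, and choose $\beta_0=(1-\beta)\Delta^{-n}$. Define
$$
V=\mathbf v_0^T\mathbf Y_n,\qquad U=\mathrm E(V|\mathcal F_{n-J})=\beta_0\sum_{k<J}|\mathbf v_k|_1+\mathbf v_J^T\mathbf Y_{n-J}.
$$
Then $\mathrm EU=\mu|\mathbf v_0|_1\le1$.

**Step 1: the tail of $U$.** With probability at least $\beta_0/2$, there is an immigrant at $(o,0)$. Let $\mathbf Z_k$ be the count vector at time $k$ of the cascade of one such immigrant. Its contribution $\mathbf v_J^T\mathbf Z_{n-J}$ to $U$ has mean $M$.

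Given $\mathbf Z_k$, the total $|\mathbf Z_{k+1}|_1$ is Poisson with mean at most $\Delta|\mathbf Z_k|_1$. Hence $\mathrm E|\mathbf Z_k|_1^2\le(2\Delta^2)^k$, and the contribution has second moment at most $e^{Cn}$. The Paley–Zygmund inequality gives
$$
\mathrm P(U\ge M/2)\ge e^{-Cn}.\tag{A-3}
$$

**Step 2: $V$ is close to $U$.** For $k\le J$, the entries of $\mathbf v_k$ lie in $[0,K]$, where $K=\Delta^J$. If $|\theta|K\le1$ and $0\le v\le K$, then $e^{\theta v}-1\le(\theta+K\theta^2)v$. Therefore
$$
\mathrm E\{\exp(\theta\mathbf v_k^T\mathbf Y_t)|\mathcal F_{t-1}\}\le\exp\{(\theta+K\theta^2)(\beta_0|\mathbf v_k|_1+\mathbf v_{k+1}^T\mathbf Y_{t-1})\}.
$$
Apply this $J$ times, with $\theta_0=\theta$ and $\theta_{k+1}=\theta_k+K\theta_k^2$. The $\theta_k$ are nondecreasing, and $\theta_J\le\theta+C\theta^2$ for small $|\theta|$. Thus, for small $\theta$ of either sign,
$$
\mathrm E(e^{\theta V}|\mathcal F_{n-J})\le\exp\{(\theta+C\theta^2)U\}.
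$$
Take $\theta=\pm M^{-1/2}$, $h=M^{3/4}$ and $x\in[M/4,M/2]$. For large $n$, Markov's inequality gives
$$
\mathrm P(U<x-h,\ V\ge x)+\mathrm P(U\ge x+h,\ V<x)\le C\exp(-M^{1/4}).\tag{A-4}
$$

**Step 3: choice of a level.** The interval $[M/4,M/2]$ contains $\ell=\lfloor M^{1/4}/8\rfloor$ consecutive intervals of length $2h$. By (A-3), the center $x$ of one of them satisfies
$$
\frac{\mathrm P(U\ge x-h)}{\mathrm P(U\ge x+h)}\le e^{Cn/\ell}.
$$
The right side tends to one, because $M$ grows exponentially in $n$.

Let $A=\{U\ge x\}$ and $B=\{V\ge x\}$. By (A-3), (A-4) and the last display, $\mathrm P(A\triangle B)=o\{\mathrm P(A)\}$. Also $\mathrm P(A)\le4/M\to0$. So the correlation of the indicators of $A$ and $B$ tends to one. Since $A\in\mathcal F_{n-J}$ and $B\in\sigma(\mathbf Y_n)$, the first claim follows.

For the second, take $\lceil\log2/\mathrm P(A)\rceil$ disjoint copies of the network. Let $A'$ be the event that $A$ occurs in some copy, and define $B'$ likewise. The copies are independent, so $\mathrm P(A')\to1/2$. A union bound gives $\mathrm P(A'\triangle B')\to0$. Hence $\mathrm P(A'\cap B')-\mathrm P(A')\mathrm P(B')\to1/4$. ∎

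### A.4 Proof of Theorem 4

Fix $J$ and $\beta_0$, and let $D$ bound the out-degrees.

**Step 1: choice of followers.** Let $B_i$ be the set of nodes reachable from $i$ along at most $J$ edges, including $i$ itself. Then $|B_i|\le b:=(D+1)^J$, and at most $b$ nodes share the same set $B_i$.

The sunflower lemma (Erdős and Rado, 1960) states that every sufficiently large family of sets of size at most $b$ contains a prescribed number of sets whose pairwise intersections all coincide. Since in-degrees are unbounded, for each $m\ge2$ we can therefore find a network, a node $j$, a set $I$ of $m$ followers of $j$, and a set $K$ such that
$$
B_i\cap B_{i'}=K\qquad\text{for all distinct }i,i'\in I .
$$
We have $|K|\le b$. By starting from $m+b$ followers, we may also arrange that $I\cap K=\emptyset$.

**Step 2: a decomposition.** Let $\mathbf w_0=m^{-1}\sum_{i\in I}\mathbf e_i$. Define recursively
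$$
\mathbf G^T\mathbf w_k=\mathbf u_{k+1}+\mathbf w_{k+1},
$$
where $\mathbf u_{k+1}$ is supported on $K$ and $\mathbf w_{k+1}$ vanishes on $K$. All these vectors are nonnegative, with $l^1$-norm at most one.

Entrywise, $\mathbf w_k\le(\mathbf G^T)^k\mathbf w_0$. A node outside $K$ belongs to at most one $B_i$ with $i\in I$. Hence for $k\le J$ the entries of $\mathbf w_k$ are at most $1/m$, and $|\mathbf w_k|_2^2\le1/m$. On the other hand, the entries of $\mathbf w_J$ on $I$ are at least $\beta_2^J/m$.

Repeated substitution of $\mathbf Y_t=\beta_0\mathbf 1+\mathbf G\mathbf Y_{t-1}+\boldsymbol\xi_t$ gives
$$
V_m:=\mathbf w_0^T\mathbf Y_J=U_m+Z_m+\sum_{k<J}\mathbf w_k^T\boldsymbol\xi_{J-k},
$$
where
$$
U_m=\beta_0\sum_{k<J}|\mathbf w_k|_1+\mathbf w_J^T\mathbf Y_0,\qquad Z_m=\sum_{k=1}^J\mathbf u_k^T\mathbf Y_{J-k}.
$$
The sum of innovations has variance at most $J\mu/m$. The variable $U_m$ is nonnegative and $\mathcal F_0$-measurable, with bounded mean. The variable $Z_m$ is a linear combination of at most $Jb$ counts of mean $\mu$, with coefficients in $[0,1]$.

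Pass to a subsequence along which the coefficients converge, and $U_m$ and these counts converge jointly in law. Then
$$
(U_m,V_m)\xrightarrow{d}(U,U+Z),\tag{A-5}
$$
where $Z$ takes only countably many values.

**Step 3: $U$ has no atoms.** Fix $L$, and consider an immigrant at $(j,-l)$ with $1\le l\le L$. For $i\in I$, let $\zeta_i$ count its descendants at $(i,0)$ whose line of descent moves to $i$ at the first step and then stays there. The $\zeta_i$ are independent. Their means are at least $\beta_1\beta_2^L/D$, and their variances are bounded in terms of $L$.

By Chebyshev's inequality, for large $m$ the cascade of this immigrant contributes at least
$$
\varepsilon=\beta_1\beta_2^{J+L}/(2D)
$$
to $U_m$ with probability at least $1/2$. Separate out the immigrants at these $L$ sites whose contribution is at least $\varepsilon$. By Poisson marking,
$$
U_m\overset d=U'+\eta_1+\dots+\eta_Q ,
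$$
where every $\eta_k\ge\varepsilon$, and $Q$ is independent of $U'$ and $(\eta_k)_{k\ge1}$ and is Poisson with mean $\Lambda\ge\beta_0L/2$.

Given $U'$ and $(\eta_k)$, at most one value of $Q$ puts the sum in a given open interval of length $\varepsilon$. Such an interval therefore has probability at most $\max_k\mathrm P(Q=k)\le C\Lambda^{-1/2}$. By the portmanteau theorem, every atom of $U$ has mass at most $C(\beta_0L)^{-1/2}$. Since $L$ is arbitrary, $U$ has no atoms. Neither has $U+Z$, because $Z$ is discrete.

**Step 4: choice of a frequency.** The characteristic function of $Z$ is uniformly almost periodic. So, for each $n$, the set
$$
\{s>0:|1-\mathrm Ee^{\mathrm isZ}|<1/n\}
$$
has positive lower density. Since $U$ has no atoms, Wiener's lemma shows that
$$
\{s>0:\max_{1\le k\le n}|\mathrm Ee^{\mathrm iksU}|>1/n\}
$$
has density zero. Choose $s_n$ in the first set and outside the second.

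Modulo $2\pi$, $s_nU$ converges in law to the uniform distribution, and $s_nZ\to0$ in probability. Thus the events $\{\cos(s_nU)>0\}$ and $\{\cos(s_n(U+Z))>0\}$ have probabilities tending to $1/2$, and the probability of their symmetric difference tends to zero.

For fixed $n$, consider the events $\{\cos(s_nU_m)>0\}\in\mathcal F_0$ and $\{\cos(s_nV_m)>0\}\in\sigma(\mathbf Y_J)$. Let $m\to\infty$, using (A-5) and the absence of atoms, and then let $n\to\infty$. This gives $\bar\alpha(J)\ge1/4$, which is the largest possible value. ∎

### A.5 Proof of Proposition 2

Recall (8). We first show that, for every $J$, the supremum of $\tau_J(\mathbf h)/\tau_0(\mathbf h)$ over $\mathcal W$ and $\mathbf h\ne\mathbf 0$ equals one.

Otherwise $\tau_J\le(1-\varepsilon)\tau_0$ for some $J$ and $\varepsilon>0$, on all networks. Then $\tau_0(\mathbf h)\le\varepsilon^{-1}\{\tau_0(\mathbf h)-\tau_J(\mathbf h)\}\le C|\mathbf h|_2^2$, because $r_2<\infty$. Since $\tau_{k+l}(\mathbf h)=\tau_l\{(\mathbf G^T)^k\mathbf h\}$, iteration gives $\|\mathbf G^{mJ}\|_2^2\le C(1-\varepsilon)^m$. This contradicts (A-2).

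For each $J$, choose a network and $\mathbf h$ with $\mu\tau_0(\mathbf h)=1$ and $\mu\tau_J(\mathbf h)\ge1-1/J$. Put
$$
V_J=\mathbf h^T(\mathbf Y_J-\mu\mathbf 1),\qquad U_J=\mathrm E(V_J|\mathcal F_0).
$$
By (3), $\mathrm EV_J^2=1$ and $\mathrm E(V_J-U_J)^2\le1/J$.

Ordered first by time and then by node, the $\xi_{i,t}$ are martingale differences, by (1). Their fourth moments $\mathrm E(\lambda_{i,t}+3\lambda_{i,t}^2)$ are uniformly bounded, since $\mathrm E\lambda_{i,t}^2\le\mathrm EY_{i,t}^2\le\mu^2+\mu/(1-\beta^2)$. The Burkholder and Minkowski inequalities give $\mathrm EV_J^4\le C$.

Along a subsequence, $(U_J,V_J)$ therefore converges in law to $(V,V)$, where $\mathrm{Var}\,V=1$. Choose a continuity point $x$ of the law of $V$ with $p=\mathrm P(V>x)\in(0,1)$. The covariance of the indicators of $\{U_J>x\}$ and $\{V_J>x\}$ tends to $p(1-p)$ along this subsequence. Since $\bar\alpha$ is nonincreasing, $\inf_J\bar\alpha(J)\ge p(1-p)$. ∎

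### A.6 Proof of Theorem 5

The first assertion follows from Theorem 3. Suppose that $R=d\beta_1>1$, and put $\epsilon=(1-1/R)/4$.

**Step 1: a cascade occupies many nodes.** Start a cascade at a node with at least $L$ levels below it. Let $Z_v$ be its count, $L$ periods later, at a node $v$ lying $L$ levels down. The moment recursions for Poisson branching processes give
$$
\mathrm E\sum_vZ_v=R^L,\qquad\mathrm E\Big(\sum_vZ_v\Big)^2\le\frac{R^{2L}}{1-1/R},\qquad\mathrm E\sum_vZ_v^2\le\frac{R^L}{1-\beta_1}.
$$
By the Paley–Zygmund and Markov inequalities, with probability at least $\epsilon/2$ we have both
$$
\sum_vZ_v\ge R^L/2\qquad\text{and}\qquad\sum_vZ_v^2\le\frac{2R^L}{\epsilon(1-\beta_1)}.
$$
By the Cauchy–Schwarz inequality, at least $K=\lfloor\epsilon(1-\beta_1)R^L/8\rfloor$ nodes are then occupied. Fix $L$ so large that $\mathrm P\{\mathrm{Bin}(K,\epsilon/4)\ge2\}\ge1/2$. This choice does not depend on $\beta_0$.

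**Step 2: a recursive test.** Take the tree of depth $nL$ with root $o$. Put $X_v=Y_{v,|v|}$, where $|v|$ is the depth of $v$. Since $\beta_2=0$, the $X_v$ form a Markov chain indexed by the tree: given $X_v$, the values at its children are independent $\mathrm{Poisson}(\beta_0+\beta_1X_v)$ variables.

Call a leaf $v$ *good* if $X_v\ge1$. For $k\ge1$, call a node at height $kL$ good if at least two of its descendants $L$ levels down are good. For a node $v$ at height $kL$, let
$$
s_k=\inf_{y\ge1}\mathrm P(v\text{ is good}\mid X_v=y),\qquad z_k=\mathrm P(v\text{ is good}\mid X_v=0).
$$
Then $s_0=1$. Step 1 gives $s_k\ge(\epsilon/2)\,\mathrm P\{\mathrm{Bin}(K,s_{k-1})\ge2\}$. By induction, $s_k\ge\epsilon/4$ for all $k$.

Given $X_v=0$, the next $L$ levels are all zero with probability at least $1-2d^L\beta_0$. Hence
$$
z_0=0,\qquad z_k\le2d^L\beta_0+\tfrac12d^{2L}z_{k-1}^2 .
$$
If $4d^{3L}\beta_0\le1$, induction gives $z_k\le4d^L\beta_0$ for all $k$.

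**Step 3: conclusion.** Let $\beta_0$ also be so small that $4d^L\beta_0\le\epsilon/8$ and $\mu\le1/2$. Put $A=\{Y_{o,0}\ge1\}\in\mathcal F_0$ and $B=\{o\text{ is good}\}\in\sigma(\mathbf Y_{nL})$. Then $1-e^{-\beta_0}\le\mathrm P(A)\le1/2$, and
$$
\bar\alpha(nL)\ge\mathrm P(A)\mathrm P(A^c)\{\mathrm P(B|A)-\mathrm P(B|A^c)\}\ge(1-e^{-\beta_0})\,\epsilon/16 .
$$
This holds for every $n$. ∎

### A.7 Proof of Corollary 2

Let $\mathcal P$ be the transition operator, and let $\varrho=\rho(1)$ be its norm on centered functions in $L^2$ of the stationary law. By Theorem 1,
$$
\frac{1+\varrho}{1-\varrho}\le\frac4{1-\varrho^2}\le c .
$$

Fan, Jiang and Sun (2021; Theorem 2.1 of the arXiv version) prove that Hoeffding's inequality holds for a stationary Markov chain with the variance proxy multiplied by $(1+\varrho)/(1-\varrho)$. This gives part 1.

For the other parts we use the martingale approximation of Gordin and Lifšic (1978). Standardize $f$, and put $g=\sum_{k\ge0}\mathcal P^kf$. Then
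$$
\sum_{t=1}^Tf_t=\sum_{t=1}^TD_t+\mathcal Pg(\mathbf Y_0)-\mathcal Pg(\mathbf Y_T),\qquad D_t=g(\mathbf Y_t)-\mathcal Pg(\mathbf Y_{t-1}).
$$
The $D_t$ are martingale differences, and the boundary terms are uniformly bounded in $L^2$. With $u=\|\mathcal Pg\|_{L^2}/\|g\|_{L^2}\le\varrho$, we obtain $\sigma_f^2=(1-u^2)\|g\|_{L^2}^2$. Since $f=g-\mathcal Pg$,
$$
(1-u)\|g\|_{L^2}\le1\le(1+u)\|g\|_{L^2}.
$$
This proves part 2.

The map $f\mapsto\mathcal P^kf-\mathrm Ef_0$ has norm at most $\varrho^k$ on $L^2$ and at most $2$ on $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^{2+\delta}$ decays at a uniform geometric rate. So $D_t$ is uniformly bounded in $L^{2+\delta}$, which gives Lyapunov's condition.

The conditional variance $\mathrm E(D_t^2|\mathcal F_{t-1})$ is a function of $\mathbf Y_{t-1}$ that is uniformly bounded in $L^{1+\delta/2}$. Truncating it and applying part 1 shows that its time average differs from $\sigma_f^2$ by $o_P(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) now gives the normal limit.

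The same argument applies with weights that are constant on each block. By the Cramér–Wold device, the standardized block sums converge jointly to independent standard normal variables. The limit of the $t$-statistic follows by continuous mapping. ∎

## References

Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes. *J. Appl. Probab.* 21, 930–934.

Armillotta, M. and K. Fokianos (2024). Count network autoregression. *J. Time Series Anal.* 45, 584–612. arXiv:2104.06296.

Boly, O., F. Cheysson and T. H. Nguyen (2023). Mixing properties for multivariate Hawkes processes. arXiv:2311.11730.

Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*, Vol. 1. Kendrick Press.

Chang, Y. and Q. Chen (2024). On the maximal correlation of some stochastic processes. arXiv:2411.17109.

Debaly, Z. M., M. H. Neumann and L. Truquet (2023). Mixing properties of nonstationary multivariate count processes. arXiv:2311.10692.

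Erdős, P. and R. Rado (1960). Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 85–90.

Fan, J., B. Jiang and Q. Sun (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. *J. Mach. Learn. Res.* 22. arXiv:1802.00211.

Fokianos, K., B. Støve, D. Tjøstheim and P. Doukhan (2020). Multivariate count autoregression. *Bernoulli* 26, 471–499.

Gordin, M. I. and B. A. Lifšic (1978). The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* 19, 392–394.

Gromov, M. and V. D. Milman (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.* 105, 843–854.

Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Han, F. and W. B. Wu (2019). Probability inequalities for high dimensional time series under a triangular array framework. arXiv:1907.06577.

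Hawkes, A. G. and D. Oakes (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11, 493–503.

Ibragimov, R. and U. K. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28, 453–468.

Kesten, H. and B. P. Stigum (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37, 1463–1481.

Kolmogorov, A. N. and Yu. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5, 204–208.

Leblanc, T. (2025). Exponential tail estimates for multitype Poisson branching processes and application to Hawkes processes. arXiv:2507.08462.

Mossel, E. (2001). Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.* 11, 285–300.

Neumann, M. H. (2011). Absolute regularity and ergodicity of Poisson count processes. *Bernoulli* 17, 1268–1284.

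Peligrad, M. (2012). Central limit theorem for triangular arrays of non-homogeneous Markov chains. *Probab. Theory Related Fields* 154, 409–428.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 100–113.

Zhu, X., R. Pan, G. Li, Y. Liu and H. Wang (2017). Network vector autoregression. *Ann. Statist.* 45, 1096–1123.
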